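# Sharp Damping Thresholds for Scalable Controller Composition in Multi-Robot Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow combines subtask controllers into a stable controller when each satisfies a Control Lyapunov Function (CLF) constraint with an arbitrary class $\mathcal K$ decay rate $\alpha$. This guarantee concerns the total energy, so it weakens as the number $N$ of robots grows. We determine which power-law decay rates give every robot a guarantee independent of $N$. We consider individually damped robots laid out with bounded density in $\mathbb R^d$, $d\ge2$. Subtasks have finite range, bounded task-map derivatives, bounded nonnegative inertias, bounded potential gradients, and forces at most quadratic in velocity. The coupling need not be weak. Let $\alpha(s)$ be proportional to $s^p$ at low speed and to $s^P$ at high speed, with $p>1$ and $1<P\le3$. Over all such systems with a fixed layout and bounded initial energy per subtask, speeds are uniformly bounded and tend uniformly to zero in time average if and only if $p\le d/(d-1)$ and $P\ge3-2/d$. Thus linear damping, however weak, suffices in the plane. It fails in three dimensions, where simple mechanical subtask controllers can drive one robot to a speed of order $\sqrt N$.

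## I. Introduction

A team of robots has many subtasks to attend to at once. Each robot has a goal to reach, and each group of neighbors has a spacing to keep. The number of subtasks grows with the team, so a method for combining their controllers needs guarantees that survive this growth.

RMPflow [2] combines controllers designed on separate task spaces, and it has been applied to multi-robot systems [3]. Li, Cheng, Boots and Egerstedt [1] showed that the combination is stable when each subtask controller dissipates its own energy at a rate $\alpha(\|\dot z\|)$, whatever the shape of $\alpha$. Their Lyapunov function is the total energy, as in later geometric frameworks [4], [5]. For $N$ robots this energy is of order $N$. It therefore allows one robot to reach a speed of order $\sqrt N$, or to keep moving for a time of order $N$.

Guarantees independent of $N$ are the subject of string stability [6]. For nonlinear networks, bounds on every agent are usually derived from small-gain or contraction conditions [7], [8]. These limit the strength of the coupling, which independently designed subtasks cannot be expected to do. Passivity-based results such as [9] instead measure the data in a norm summed over all agents. For linear formations, performance is known to improve with the dimension of the network [10], [11].

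Local energy estimates offer another approach. Fritz and Dobrushin [12] used them to construct the dynamics of infinitely many particles in the plane. There, and for anharmonic lattices [13], the bounds grow with time. The work closest to ours is that of Gallay and Slijepčević [14], [15], with a lattice version in [16]. When dissipation dominates the square of the energy flux, they prove convergence on average to equilibria in dimensions one and two, and they give counterexamples in higher dimensions. They assume that the energy density stays bounded. For composed controllers, whose energy flux is cubic in the speed, a local bound is the main difficulty.

This leaves two questions:

- Which decay rates give each robot a stability guarantee independent of the size of the team?
- How much can composition amplify the speed of one robot?

We answer both for power-law decay rates, under the locality and boundedness assumptions of Section III-A. For a layout of dimension $d\ge2$, the answers depend on the exponents

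$$p_d=\frac d{d-1},\qquad P_d=3-\frac2d .$$

Suppose that $\alpha(s)=cs^P$ at high speed and that initial speeds are at most $a$. When $a$ and the allowed coupling strength are large enough, the worst-case speed is as follows.

| Decay rate | Worst-case speed of one robot |
|---|---|
| $P_d<P\le3$ | of order $a^{2/(2-(3-P)d)}$ |
| $P=P_d$ | between $\exp(a^{2/d}/C)$ and $\exp(Ca^{2/d}\log a)$ |
| $1<P<P_d$ | of order $a\sqrt N$ |

The first two upper bounds also allow the robots to change neighbors. For a fixed layout with bounded speeds and bounded initial subtask energies, uniform settling on average holds exactly when the low-speed exponent is at most $p_d$.

Linear damping corresponds to $\alpha(s)=cs^2$, and $p_2=P_2=2$. A planar team with linear damping thus lies on both thresholds. A local energy estimate at a single scale does not close in this case, and our main technical contribution is a Lyapunov functional that measures energy concentration at all scales. The settling argument adapts the ideas of [14]–[16] to nonlinear damping. To our knowledge, the speed threshold and the uniform bound at that threshold are new.

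## II. Background

We recall RMPflow [2] and its CLF interpretation [1].

### A. RMPflow

Robot $i\in\{1,\dots,N\}$ has configuration $q_i\in\mathbb R^{n_i}$ and speed $v_i=\|\dot q_i\|$, and it is controlled through its acceleration. There are finitely many subtasks, called *leaves*. Leaf $k$ has a $C^2$ task map $z_k=\psi_k(q)$ that depends only on the robots in a set $S_k$. Its Jacobian is $J_k$, with blocks $J_{ki}=\partial\psi_k/\partial q_i$.

The leaf carries a force $f_k$, a $C^1$ potential $\Phi_k(z_k)\ge0$ and a $C^1$ symmetric metric $G_k(z_k,\dot z_k)\succeq0$. A metric with columns $g_l$ defines an inertia and a curvature term,

$$M=G+\tfrac12\sum_l\dot z_l\,\partial_{\dot z}g_l,\qquad \xi=[\partial_zg_l\,\dot z]_l\,\dot z-\tfrac12\nabla_z(\dot z^\top G\dot z).$$

By the chain rule, the kinetic energy $K_k=\frac12\dot z_k^\top G_k\dot z_k$ satisfies $\dot K_k=\dot z_k^\top(M_k\ddot z_k+\xi_k)$ along any curve.

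RMPflow selects the acceleration by solving

$$M_{\rm r}\ddot q=f_{\rm r},\qquad M_{\rm r}=\sum_kJ_k^\top M_kJ_k,\quad f_{\rm r}=\sum_kJ_k^\top(f_k-M_k\dot J_k\dot q).\tag{1}$$

In terms of the residual forces $F_k=M_k\ddot z_k-f_k$, this reads

$$\sum_kJ_{ki}^\top F_k=0\quad\text{for every robot }i.\tag{2}$$

A *trajectory* is a curve with locally absolutely continuous velocity that satisfies (1) almost everywhere. The forces need only be measurable in time.

### B. CLF Constraints

Define the energy $V_k=K_k+\Phi_k$ and the dissipation $D_k=-\dot z_k^\top(f_k+\xi_k+\nabla\Phi_k)$. Then

$$\dot V_k=\dot z_k^\top F_k-D_k.\tag{3}$$

The CLF constraint of [1] is

$$D_k\ge\alpha_k(\|\dot z_k\|),\tag{4}$$

where $\alpha_k$ is of class $\mathcal K$, that is, continuous, strictly increasing and zero at zero. We call a leaf *simple mechanical* if $G_k$ is independent of velocity and $f_k=-\xi_k-\nabla\Phi_k-b\dot z_k$ for a constant $b>0$. Such a leaf satisfies (4) with $\alpha_k(s)=bs^2$.

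The stability analysis of [1] rests on the following consequence of (2) and (3).

**Proposition II.1** ([1]). *If every leaf satisfies (4), then $V_{\rm r}=\sum_kV_k$ satisfies $\dot V_{\rm r}\le-\sum_k\alpha_k(\|\dot z_k\|)$.*

## III. A Local Interpretation of RMPflow

In this section we replace the total energy by localized energies and obtain bounds for each robot.

### A. Admissible Swarms

Fix $d\ge2$, a constant $L\ge1$ and a class $\mathcal K$ function $\alpha$. Each robot has an *anchor* $x_i\in\mathbb R^d$, which may be its slot in a formation or its current position. A leaf is *inactive* at a given time if $G_k$, $M_k$, $\xi_k$, $f_k$ and $\nabla\Phi_k$ all vanish, and *active* otherwise.

An *admissible swarm* is a system (1), together with a trajectory starting at $t=0$, along which the following hold.

**(A1) Locality.** Every unit ball contains at most $L$ anchors. Every robot belongs to at most $L$ active leaves. The anchors of an active leaf are within distance $L$ of each other. Anchors are locally absolutely continuous, with $\|\dot x_i\|\le Lv_i$.

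**(A2) Boundedness.** For every active leaf, the norms of $J_k$, $\partial^2\psi_k$, $G_k$, $M_k$ and $\nabla\Phi_k$ are at most $L$. Moreover,
$$M_k+M_k^\top\succeq0,\qquad\|f_k\|\le L(1+\|\dot z_k\|^2).$$

**(A3) Dissipation.** Every leaf has $D_k\ge0$. Every robot $i$ has an *own leaf* with $z_k=q_i$, $G_k\succeq I/L$, $M_k+M_k^\top\succeq2I/L$ and $D_k\ge\alpha(v_i)$.

A *formation* is an admissible swarm whose anchors are constant, whose leaves all obey the bounds in (A1) and (A2) whether active or not, and whose potentials satisfy $\Phi_k\le L$ at $t=0$.

Quadratic growth of the forces is natural, since the curvature terms of a Riemannian metric already have it. The coupling may be arbitrarily strong compared with the damping, and the potentials may be nonconvex and in conflict. Barrier leaves that blow up at contact are covered only while (A2) holds.

Throughout, $C$ denotes positive constants that depend only on $d$, $L$ and $\alpha$, unless stated otherwise. We repeatedly use the following consequence of (A1):

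$$\sum_je^{-\|y-x_j\|/r}\le Cr^d\qquad(y\in\mathbb R^d,\ r\ge1).\tag{5}$$

### B. A Local Induction Lemma

Solving (1) couples every robot to every other robot. We first show that this coupling decays exponentially, using the conjugation argument of Combes and Thomas [17].

**Lemma III.1.** *There is $\mu\in(0,1]$, depending only on $d$ and $L$, with the following property. Put*
$$u_i=\Big(1+\sum_je^{-\mu\|x_i-x_j\|}v_j^2\Big)^{1/2}.$$
*In an admissible swarm, $\|\ddot q_i\|\le Cu_i^2$. Every active leaf with $i\in S_k$ satisfies $\|\dot z_k\|\le Cu_i$ and $\|F_k\|\le Cu_i^2$.*

*Proof.* By (A2) and (A3), $y^\top M_{\rm r}y\ge\|y\|^2/L$ for all $y$. The block $(j,l)$ of $M_{\rm r}$ has norm at most $C$, and it vanishes if $\|x_j-x_l\|>L$.

Fix $i$, and let $\Lambda$ multiply block $j$ by $e^{-\mu\|x_j-x_i\|}$. The matrix $\Lambda M_{\rm r}\Lambda^{-1}-M_{\rm r}$ has at most $C$ nonzero blocks in each block row and column, each of norm at most $C(e^{\mu L}-1)$. For small $\mu$ its norm is therefore at most $1/(2L)$. It follows that

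$$\|\ddot q_i\|\le\|\Lambda\ddot q\|\le2L\|\Lambda f_{\rm r}\|\le2L\sum_je^{-\mu\|x_j-x_i\|}\|f_{{\rm r},j}\|.$$

By (A2), $\|f_{{\rm r},j}\|\le C\sum_{\|x_l-x_j\|\le L}(1+v_l^2)$. With (5), this gives the first claim. The others follow from (A2), from $\ddot z_k=J_k\ddot q+\dot J_k\dot q$, and from $v_j\le u_j\le Cu_i$ for $j\in S_k$. ∎

Assign each leaf to one robot $o(k)\in S_k$, with own leaves assigned to their owners. Define

$$e_i=\sum_{o(k)=i}K_k,\qquad h_i=\sum_{o(k)=i}V_k.$$

By (A3) and Lemma III.1,

$$v_i^2/(2L)\le e_i\le Cu_i^2.\tag{6}$$

For a function $w$ on $\mathbb R^d$, write $w_i=w(x_i)$. Let $\delta_i(w)$ be its Lipschitz constant on the ball of radius $L$ about $x_i$. The next lemma is a weighted version of the induction lemma of [1].

**Lemma III.2.** *In an admissible swarm, at almost every time, every nonnegative $C^1$ function $w$ satisfies*
$$\frac d{dt}\sum_iw(x_i)e_i\le-\sum_iw_i\alpha(v_i)+C\sum_iw_iu_i+C\sum_i\delta_i(w)v_iu_i^2.\tag{7}$$
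*In a formation, every nonnegative Lipschitz function $w$ satisfies*
$$\frac d{dt}\sum_iw_ih_i\le-\sum_iw_i\alpha(v_i)+C\sum_i\delta_i(w)v_iu_i^2.\tag{8}$$

*Proof.* Multiply (2) by $w_i\dot q_i^\top$ and sum over $i$. Subtracting the result gives

$$\sum_kw_{o(k)}\dot z_k^\top F_k=\sum_k\sum_{i\in S_k}(w_{o(k)}-w_i)\,\dot q_i^\top J_{ki}^\top F_k\le C\sum_i\delta_i(w)v_iu_i^2.$$

Here we used Lemma III.1 and the fact that inactive leaves contribute nothing. Now (3) and (A3) give (8).

For (7), use $\dot K_k=\dot V_k-\dot z_k^\top\nabla\Phi_k$ and $|\dot z_k^\top\nabla\Phi_k|\le Cu_{o(k)}$. The motion of anchor $i$ adds the term $e_i\nabla w(x_i)^\top\dot x_i$, which is at most $C\delta_i(w)v_iu_i^2$. ∎

### C. Uniform Stability Properties

A scaling argument explains the exponent $P_d$. A packet of energy $v^2$ can pass to a neighbor in time $1/v$, losing a fraction $\alpha(v)/v^3$ of itself. To be collected from about $v^2$ robots, this energy must travel a distance $v^{2/d}$. The loss over that distance is of order one when $\alpha(v)=v^{3-2/d}$.

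**Theorem III.3.** *Let $P_d\le P\le3$, and suppose that $\alpha(s)\ge cs^P$ for $s\ge1$, with $c>0$. Consider an admissible swarm whose initial speeds are at most $a$, where $a\ge2$. Then for all robots and all times,*
$$v_i(t)\le\begin{cases}C\,a^{2/(2-(3-P)d)},&P>P_d,\\ \exp\big(Ca^{2/d}\log a\big),&P=P_d,\end{cases}$$
*where $C$ depends only on $d$, $L$, $c$ and $P$. The accelerations are also bounded independently of $N$.*

*Proof.* Let $\bar v$ be the largest speed on a compact time interval starting at $0$. Suppose it is attained by robot $*$ at time $T$. We may assume $\bar v\ge1$, so that $u_i\le C\bar v$ on $[0,T]$. Put $r_0=2/\mu$.

*Step 1: A dissipation inequality.* Let $w>0$ be $C^1$ with $\|\nabla w\|\le w/r_0$. Then $w_i\le e^{\mu\|x_i-x_j\|/2}w_j$. Since $P\ge2$, Jensen's inequality and (5) give $u_i^P\le C(1+\sum_je^{-\mu\|x_i-x_j\|}v_j^P)$. Hence

$$\sum_iw_iu_i^P\le C\sum_iw_i(1+v_i^P)\le C\sum_iw_i(1+\alpha(v_i)).$$

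Insert this into (7), absorb $C\sum_iw_iu_i$ by Young's inequality, and use $e_i\le Cu_i^P$. We obtain constants $\eta,\lambda,C_0>0$ such that the condition

$$\delta_i(w)\,v_iu_i^2\le\eta\,w_iu_i^P\quad\text{for all }i\tag{9}$$

implies

$$\frac d{dt}\sum_iw(x_i)e_i\le-\lambda\sum_iw_i(e_i-C_0).\tag{10}$$

*Step 2: One scale.* As in [12], we localize on a radius tied to the largest speed. Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$ and set

$$W(y)=e^{-\langle(y-x_*(T))/R\rangle},\qquad R=C_1\bar v^{\,3-P},\qquad C_1\ge8r_0.$$

Then $\|\nabla W\|\le W/R$, so $\delta_i(W)\le CW_i/R$. Also $v_iu_i^2\le C\bar v^{\,3-P}u_i^P$. Thus $W$ satisfies (9) when $C_1$ is large.

We have $e_i(0)\le Ca^2$ and $\sum_iW_i\le CR^d$. So (10) gives $\sum_iW_ie_i\le Ca^2R^d$ on $[0,T]$. At time $T$ this yields

$$\bar v^2\le Ca^2\,\bar v^{\,(3-P)d},$$

which proves the claim for $P>P_d$. From now on $P=P_d$, and this inequality gives no information.

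*Step 3: All scales.* Let $b$ be the multiple of $e^{-\langle y\rangle}$ with integral one, and let $b_r(y)=r^{-d}b(y/r)$. Then $\|\nabla b_r\|\le b_r/r$. By (5), there is $C_2$ with $\sum_ib_r(y-x_i)\le C_2$ for all $r\ge1$.

Choose $B=C_3a^2$, with $C_3\ge1$ so large that $B\ge C_2C_0$ and $B\ge C_2\max_ie_i(0)$. Put $\varepsilon=B^{-1/d}/C_4$, with $C_4\ge2$. Step 4 will fix $C_4$ and enlarge $C_1$, and the constants $C$ in that step depend on neither.

Let $r$ range over the numbers $r_0,2r_0,4r_0,\dots$ that do not exceed $R/8$. Define the energy density at scale $r$, its excess over $B$, and the Lyapunov functional by

$$E_r(y)=\sum_ie_i\,b_r(y-x_i),\qquad\Psi_r=\int W\,(E_r-B)_+\,dy,$$

$$H=\sum_iW_ie_i+\sum_r\varepsilon r^\varepsilon\,\Psi_r.$$

At a given time, let $A_r=\{y:E_r(y)>B\}$ and set

$$w^r=(W\mathbf 1_{A_r})*b_r,\qquad\tilde w^r=(W\mathbf 1_{A_r^c})*b_r,\qquad w=W+\sum_r\varepsilon r^\varepsilon w^r.$$

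For each $y$, the time derivative of $(E_r-B)_+$ is $\mathbf 1_{A_r}\partial_tE_r$ almost everywhere. By Fubini's theorem, $\dot H$ therefore equals the left side of (10) at almost every time, with this $w$ held fixed in the differentiation. Also $\|\nabla w\|\le w/r_0$.

We record one elementary bound. Since $\varepsilon r^\varepsilon\ge(2r)^\varepsilon-r^\varepsilon$, telescoping gives

$$1+\sum_{r\le\tau}\varepsilon r^\varepsilon\ge\tau^\varepsilon/r_0\qquad(0<\tau\le R/8).\tag{11}$$

*Step 4: The weight is nearly flat at fast robots.* We show that $w$ satisfies (9). Let

$$\rho_i=\max\{1,(e_i/B)^{1/d}\}.$$

Since $e_i\le C\bar v^2$ and $R=C_1\bar v^{2/d}$, we have $\rho_i\le R$ when $C_1$ is large.

The function $w^r+\tilde w^r=W*b_r$ has gradient of norm at most $(W*b_r)/R$. Also $\|\nabla\tilde w^r\|\le\tilde w^r/r$. Hence

$$\|\nabla w^r\|\le w^r/R+2\tilde w^r/r.\tag{12}$$

Because $r\le R/8$, the ratio $W(y)/W_i$ lies between $e^{-\|y-x_i\|/(8r)}$ and $e^{\|y-x_i\|/(8r)}$. So $W_i/C\le(W*b_r)(x_i)\le CW_i$.

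If $\rho_i>1$ and $y\notin A_r$, then $b_r(y-x_i)\le B/e_i=\rho_i^{-d}$. In that case,

$$\tilde w^r_i\le\rho_i^{-3d/4}\int W(y)\,b_r(y-x_i)^{1/4}dy\le CW_i\,(r/\rho_i)^{3d/4}.$$

In all cases, therefore,

$$\tilde w^r_i\le CW_i\min\{1,(r/\rho_i)^{3d/4}\}.\tag{13}$$

The functions $w$ and $\tilde w^r$ vary by at most a factor $e^{L/r_0}$ between $x_i$ and any point within distance $L$. Thus (12) and (13) give

$$\delta_i(w)\le\frac{Cw_i}R+C\varepsilon W_i\sum_rr^{\varepsilon-1}\min\{1,(r/\rho_i)^{3d/4}\}\le\frac{Cw_i}R+C\varepsilon W_i\,\rho_i^{\varepsilon-1}.$$

In the last step the terms decay geometrically on both sides of $r=\rho_i$, because $\varepsilon\le\frac12$ and $3d/4-1\ge\frac12$.

By (13), there is also $C_5\ge8$ such that $w_i^r\ge W_i/C$ whenever $r\le\rho_i/C_5$. Then (11) gives $w_i\ge W_i\rho_i^\varepsilon/C$. Consequently,

$$\delta_i(w)\le Cw_i\Big(\frac1R+\frac\varepsilon{\rho_i}\Big).$$

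By (6), $v_i^{2/d}\le CB^{1/d}\rho_i$. Since $P-2=1-2/d\ge0$, it follows that $v_i/\rho_i\le CB^{1/d}u_i^{P-2}$. Together with $v_iu_i^2\le C\bar v^{2/d}u_i^P$, this gives

$$\delta_i(w)\,v_iu_i^2\le C\Big(\frac1{C_1}+\frac1{C_4}\Big)w_iu_i^P.$$

Fix $C_1$ and $C_4$ so large that (9) holds.

*Step 5: Conclusion.* By the choice of $B$, we have $\Psi_r(0)=0$ and

$$\sum_iw_i^r(e_i-C_0)\ge\int_{A_r}W\,(E_r-C_0C_2)\,dy\ge\Psi_r.$$

So (10) gives $\dot H\le-\lambda H+CR^d$, with $H(0)\le Ca^2R^d$. Hence

$$H(T)\le Ca^2R^d\le Ca^2\bar v^2.$$

At time $T$, we have $E_r\ge e_*/(Cr^d)$ on the ball of radius $r$ about $x_*$. This lower bound is at least $2B$ whenever $r\le\rho_*/C_6$, for a suitable $C_6\ge8$. For these scales $\Psi_r(T)\ge e_*/C$. By (11) and (6),

$$H(T)\ge\bar v^2\rho_*^\varepsilon/C.$$

Comparing the two bounds gives $\rho_*^\varepsilon\le Ca^2$. Since $\bar v^2\le2LB\rho_*^d$ and $1/\varepsilon\le Ca^{2/d}$, we conclude that $\log\bar v\le Ca^{2/d}\log a$. The acceleration bound follows from Lemma III.1. ∎

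We next show that every robot settles. A front may take a long time to cross a large formation, so we follow [15] and use time averages. Write $\Phi_{\rm r}=\sum_k\Phi_k\circ\psi_k$.

**Theorem III.4.** *Suppose that $\alpha(s)\ge cs^{p_d}$ for $s\le1$, with $c>0$. Consider a formation whose speeds are at most $\bar v$ on $[0,T]$, where $T\ge2$. Then every robot satisfies*
$$\frac1T\int_0^Tv_i^{p_d}\,dt\le\frac C{(\log T)^{d-1}},\tag{14}$$
*where $C$ depends only on $d$, $L$, $\alpha$ and $\bar v$.*

*Suppose further that every $M_k$ and every $\nabla\Phi_k$ is $L$-Lipschitz, and that $\|f_k+\nabla\Phi_k\|\le\omega(\|\dot z_k\|)$ for a fixed class $\mathcal K$ function $\omega$. Then*
$$\frac1T\int_0^T\|\nabla_{q_i}\Phi_{\rm r}\|^2\,dt\to0\qquad(T\to\infty),\tag{15}$$
*uniformly over all such formations and all robots.*

*Proof.* Constants may now depend on $\bar v$. We have $u_j\le C$, and $\alpha(s)\ge c's^{p_d}$ on $[0,\bar v]$ for some $c'>0$. Bound (14) is trivial for bounded $T$, so assume $R=T^{1/(2d)}\ge e$. Let

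$$\varphi(y)=\min\Big\{1,\Big(1-\frac{\log\|y-x_i\|}{\log R}\Big)_+\Big\},\qquad w=\varphi^d,$$

with $\varphi(x_i)=1$. Then $\delta_j(\varphi)\le C/\big((1+\|x_j-x_i\|)\log R\big)$, and $\delta_j(\varphi)=0$ if $\|x_j-x_i\|>R+L$. By (A1),

$$\sum_j\delta_j(\varphi)^d\le C(\log R)^{1-d}.$$

Also $\delta_j(w)\le C\varphi_j^{d-1}\delta_j(\varphi)+C\delta_j(\varphi)^d$. Young's inequality with exponents $p_d$ and $d$ then turns (8) into

$$\frac d{dt}\sum_jw_jh_j\le-\frac{c'}2\sum_jw_jv_j^{p_d}+C(\log R)^{1-d}.$$

The weighted energy is nonnegative and initially at most $CR^d=C\sqrt T$. Since $w_i=1$, integration gives (14).

For (15), put

$$g=\nabla_{q_i}\Phi_{\rm r},\qquad\pi=\sum_kJ_{ki}^\top M_k\dot z_k,\qquad m=\sum_{\|x_j-x_i\|\le L}v_j.$$

For leaves containing $i$, both $\|\dot z_k\|$ and $\|\dot J_k\|$ are at most $Cm$. The accelerations are bounded, so $\|\dot M_k\|\le C$. Hence $\|\pi\|\le Cm$ and $\|g\|+\|\dot g\|\le C$. By (2), $\|\dot\pi+g\|\le C(m+\omega(Cm))$. Therefore

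$$\|g\|^2\le-\frac d{dt}(g^\top\pi)+C\big(m+\omega(Cm)\big).$$

The function $g^\top\pi$ is bounded. For every $\tau>0$, we have $\omega(Cm)\le\omega(C\tau)+C_\tau m$, because $m$ is bounded. The time average of $m$ tends uniformly to zero by (14). Averaging, letting $T\to\infty$ and then $\tau\to0$, proves (15). ∎

## IV. A Scalable Design for RMPflow with CLF Constraints

These theorems translate into a choice of decay rate for the RMPflow–CLF algorithm of [1].

### A. Algorithm Details

Each leaf is given a nominal force $f_k^{\rm nom}$, and RMPflow–CLF projects it onto the half-space (4). In the Euclidean norm the result is

$$f_k=f_k^{\rm nom}-\frac{\dot z_k}{\|\dot z_k\|^2}\Big(\dot z_k^\top(f_k^{\rm nom}+\xi_k+\nabla\Phi_k)+\alpha_k(\|\dot z_k\|)\Big)_+,\tag{16}$$

with $f_k=f_k^{\rm nom}$ when $\dot z_k=0$. For a layout of dimension $d$, take

$$\alpha_k(s)=c\big(s^{p_d}+s^{P_d}\big),\qquad c>0.\tag{17}$$

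In the plane this is linear damping. In three dimensions it is $c(s^{3/2}+s^{7/3})$. The choice requires no extra communication and no knowledge of $N$.

### B. Stability Properties

**Corollary IV.1.** *Suppose that all conditions defining a formation hold, except possibly those on $f_k$ and $D_k$. Suppose that $\|f_k^{\rm nom}\|$ and $\|\xi_k\|$ are at most $L(1+\|\dot z_k\|^2)$, and that initial speeds are at most $a$. Under (16) and (17), speeds and accelerations are bounded and (14) holds, with constants depending only on $d$, $L$, $c$ and $a$.*

*If also $M_k$ and $\nabla\Phi_k$ are $L$-Lipschitz, and $\|f_k^{\rm nom}+\nabla\Phi_k\|+\|\xi_k\|$ is bounded by a fixed class $\mathcal K$ function of $\|\dot z_k\|$, then (15) holds.*

*Proof.* The force (16) satisfies (4) and

$$\|f_k+\nabla\Phi_k\|\le2\|f_k^{\rm nom}+\nabla\Phi_k\|+\|\xi_k\|+\alpha_k(\|\dot z_k\|)/\|\dot z_k\|.$$

The function $\alpha_k(s)/s$, extended by zero at $s=0$, is of class $\mathcal K$ and at most $2c(1+s^2)$. So the system is a formation with a larger constant $L$, and Theorems III.3 and III.4 apply. ∎

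## V. Examples and Sharpness

We now show that neither exponent can be improved. In this section,

$$\alpha(s)=\begin{cases}cs^p,&s\le1,\\ cs^P,&s\ge1,\end{cases}\qquad c>0,\quad p>1,\quad1<P\le3.\tag{18}$$

Let $\beta(v)=3^{\max(p,P)/2}\alpha(|v|)/v$, with $\beta(0)=0$, and apply $\beta$ to vectors componentwise. This function is continuous and increasing, and it is linear when $p=P=2$. For vectors with at most three components, $v^\top\beta(v)\ge\alpha(\|v\|)$.

In both examples each robot has one degree of freedom. Every leaf has a positive definite metric and satisfies (4) at every state, with $\alpha_k=\alpha$.

### A. Energy Concentration

The first example merges packets of energy along a tree. The idea of engineering a cascade from lossless quadratic interactions follows Tao [18]. The steering forces resemble the spiral and sinusoidal nominal controllers of [1]. Put $\gamma=(P-P_d)/2$.

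**Proposition V.1.** *There are $L_0$ and $\kappa>0$, depending only on $d$ and $\alpha$, with the following property. Let $n$ be a positive multiple of $d$, and let $a\ge2$ satisfy*
$$a^{P-3}\sum_{m=0}^{n-1}2^{\gamma m}\le\kappa.\tag{19}$$
*Then there is a formation with constant $L_0$, with between $2^n$ and $C2^n$ robots and initial speeds at most $a$, in which one robot reaches speed at least $a2^{n/2}/2$. If $p=P=2$, all leaves can be taken smooth, time-invariant and simple mechanical.*

*Proof.* *The layout.* We use an H-tree. Write $m\in\{0,\dots,n-1\}$ as $m=jd+l$ with $0\le l<d$. Let $y_m=2^j\mathbf e_{l+1}$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

The nodes of level $m$ are the points $\sum_{m'=m}^{n-1}\pm y_{m'}$, and the origin is the node of level $n$. Join each node of level $m<n$ to the node of level $m+1$ obtained by dropping its first term. This segment has length $2^j$.

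Anchor one robot at each lattice point of each segment, except at its end of level $m+1$. Anchor one more at the origin. The *parent* of a robot is the next robot along the tree toward the origin. The number of robots is $1+\sum_m2^{n-m}2^{\lfloor m/d\rfloor}\le C2^n$.

Segments of the same level are disjoint once these ends are removed. On a segment of level $m$, each of the $d-1\ge1$ constant coordinates is an odd multiple of $2^j$ or of $2^{j+1}$, unless $j=n/d-1$. A lattice point therefore lies on segments of a number of levels bounded in terms of $d$. So the anchors have bounded density.

*The leaves.* Each robot with children gets a *handover leaf*, whose coordinate $z$ lists the configurations of that robot and its one or two children. Add one-robot identity leaves until every robot lies in exactly three leaves. Every robot then has an own leaf. All leaves have $G=I$, $\Phi=0$ and damping force $-\beta(\dot z)$.

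In a handover leaf, let $\mathbf e_{\rm out}$ be the unit vector of the parent's coordinate. Let $\mathbf e_{\rm in}$ be the normalized sum of the children's unit vectors. Add the steering force

$$\nu(t)\,\|\dot z\|\,\Omega\dot z,\qquad\Omega=\mathbf e_{\rm out}\mathbf e_{\rm in}^\top-\mathbf e_{\rm in}\mathbf e_{\rm out}^\top.$$

It does no work, so (4) holds. Since $M_{\rm r}=3I$, equation (1) says that $3\ddot q+3\beta(\dot q)$ equals the sum of the steering forces.

*One handover.* Fix a smooth nondecreasing function $\Theta$ with $\Theta(s)=0$ for $s\le0$ and $\Theta(s)=\pi/2$ for $s\ge1$. Put

$$\mathbf t(s)=\cos\Theta(s)\,\mathbf e_{\rm in}+\sin\Theta(s)\,\mathbf e_{\rm out},\qquad\mathbf n(s)=\Omega\,\mathbf t(s).$$

Suppose the children have equal positive velocities and the parent is at rest, so that $\dot z=v\,\mathbf e_{\rm in}$. Starting from this $v$ and from $s=0$, solve

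$$\dot s=v,\qquad\dot v=-\mathbf t^\top\beta(v\mathbf t)$$

until $s=1$. During this interval set

$$\nu=3\Theta'(s)+3\,\mathbf n^\top\beta(v\mathbf t)/v^2,$$

and set $\nu=0$ at all other times.

The children's components of $\beta(v\mathbf t)$ are equal, so this vector lies in the span of $\mathbf t$ and $\mathbf n$. Hence $\dot z=v\mathbf t$ solves $3\ddot z+3\beta(\dot z)=\nu v^2\mathbf n$. At $s=1$ the children are at rest and the parent has speed $v$.

While $v\ge1$, we have $\|\beta(v\mathbf t)\|\le Cv^{P-1}$. Therefore

$$|\nu|\le C,\qquad\frac d{ds}\log v\ge-Cv^{P-3}.\tag{20}$$

*The cascade.* Give the $2^n$ robots without children velocity $a$, and start the others at rest. Perform the handovers one generation at a time. Those of one generation involve disjoint sets of robots and are identical, so they stay synchronized.

Crossing level $m$ takes $2^{\lfloor m/d\rfloor}$ handovers. The last of these has two children, which multiplies $v$ by $\sqrt2$. As long as the accumulated loss in $\log v$ is at most $\log2$, we have $v\ge a2^{m/2}/2\ge1$ on level $m$. By (20), the accumulated loss is then at most

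$$C\sum_m2^{m/d}\big(a2^{m/2}/2\big)^{P-3}\le Ca^{P-3}\sum_m2^{\gamma m}\le C\kappa.$$

Choose $\kappa$ so that this is less than $\log2$. By continuity the cascade is completed, and the final speed is at least $a2^{n/2}/2$. The bound on $\nu$ gives (A2) with a constant independent of $n$ and $a$.

*Linear damping.* If $p=P=2$, then $\nu=3\Theta'(s)$. Throughout the motion, the coordinate of a handover leaf lies on the embedded plane curve

$$\Gamma(s)=z^0+\int_0^s\mathbf t(s')\,ds',\qquad s\in\mathbb R,$$

where $z^0$ is its value when the handover starts. In a tubular neighborhood of $\Gamma$ within its plane, define

$$\zeta\big(\Gamma(s)+y\,\mathbf n(s)\big)=6\,\Theta'(s)\,y\,\chi(y).$$

Here $\chi$ is a fixed smooth cutoff, equal to one near zero, whose support is small enough to fit in the neighborhood and to make $|\zeta|\le\frac12$. Extend $\zeta$ by zero in the plane, and make it constant in the orthogonal direction.

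Replace the handover leaf by the simple mechanical leaf with $G=(1+\zeta)I$ and $f=-\xi-\beta(\dot z)$. Along the motion, $G=I$ and $\nabla\zeta=6\Theta'\mathbf n$ is orthogonal to $\dot z$. Hence

$$-\xi=\tfrac12\|\dot z\|^2\nabla\zeta-(\nabla\zeta^\top\dot z)\,\dot z=3\Theta'v^2\,\mathbf n.$$

This is the previous steering force, so the trajectory is unchanged. The bounds on $\zeta$ and its derivatives do not depend on $n$ or $a$. ∎

### B. Persistent Motion

In the second example, many distant robots move slowly and feed power to a single robot. The gear ratios come from the Pólya urn flow on the lattice [19].

**Proposition V.2.** *Let $p>p_d$. There is $L_0$, depending only on $d$ and $\alpha$, such that for every $T$ some formation with constant $L_0$ has all speeds at most $1$ on $[0,T]$, and one robot moves at speed $1$ throughout $[0,T]$. The leaves are time-invariant. If $p=P=2$, they are smooth and simple mechanical.*

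*Proof.* Anchor a robot at each $x\in\mathbb Z_{\ge0}^d$ with $|x|:=\sum_lx_l\le n$. Put

$$\theta_m=\binom{m+d-1}{d-1}^{-1},\qquad\Pi_m=\sum_{j=0}^m\beta(\theta_j),\qquad\Pi_{-1}=0.$$

Since $\beta(\theta_j)\le C(1+j)^{-(d-1)(p-1)}$ and $p>p_d$, the numbers $\Pi_m$ are bounded. Fix a smooth $U\ge0$ with bounded first and second derivatives and with $U'=-1$ on $[0,1]$.

Every robot has an own leaf. Its potential is $\Pi_nU(q_x)$ if $|x|=n$, and zero otherwise. For each $x$ with $|x|=m<n$, add a leaf with

$$z_x=q_x-\sum_{l=1}^d\frac{x_l+1}{m+1}\,q_{x+\mathbf e_l},\qquad\Phi=\Pi_mU(z_x).$$

All leaves have $G=1$ and $f=-\Phi'-\beta(\dot z)$. The conditions defining a formation hold with a constant independent of $n$.

We claim that $q_x(t)=\theta_{|x|}t$ is a trajectory for $0\le t\le1/\theta_n$. Since $\theta_m/\theta_{m+1}=(m+d)/(m+1)$, every $z_x$ stays at zero. The total force on robot $x$, with $|x|=m\ge1$, is

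$$\Pi_m-\sum_l\frac{x_l}m\,\Pi_{m-1}-\beta(\theta_m)=0.$$

At the origin it is $\Pi_0-\beta(\theta_0)=0$. So (1) holds with $\ddot q=0$. The robot at the origin has speed $\theta_0=1$, and $1/\theta_n\to\infty$ as $n\to\infty$. ∎

A variant shows why our bounds concern speeds and not individual potentials. For any $p>1$, choose $\tau\in(0,1]$ with $\sum_{j\le n}\beta(\tau\theta_j)\le1$. Use $\Pi_m=1+\sum_{j\le m}\beta(\tau\theta_j)$, and give the own leaf at the origin a potential of slope one on $[0,\infty)$. Then $q_x=\tau\theta_{|x|}t$ is a trajectory until time $1/(\tau\theta_n)$, and that potential rises by $1/\theta_n$. So no decay rate (18) bounds the individual potentials uniformly in $N$.

### C. The Thresholds

Call $\alpha$ *scalable in dimension $d$* if, for every $L$ and $a$,

$$\text{(S1)}\quad\sup v_i(t)<\infty,\qquad\qquad\text{(S2)}\quad\lim_{T\to\infty}\ \sup\ \frac1T\int_0^Tv_i\,dt=0.$$

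The suprema range over all formations with constant $L$ and initial speeds at most $a$, over all their robots, and in (S1) over all times.

**Theorem V.3.** *Let $d\ge2$. The decay rate (18) is scalable in dimension $d$ if and only if*
$$p\le\frac d{d-1}\qquad\text{and}\qquad P\ge3-\frac2d.$$
*Moreover, for all sufficiently large $L$ and $a$:*

1. *If $P>P_d$, the supremum in (S1) is within a factor $C$ of $a^{2/(2-(3-P)d)}$.*
2. *If $P=P_d$, it lies between $\exp(a^{2/d}/C)$ and $\exp(Ca^{2/d}\log a)$.*
3. *If $P<P_d$, speeds are at most $Ca\sqrt N$, and they can reach $a\sqrt N/C$ for arbitrarily large $N$.*

*In particular, for every $c>0$, linear damping $\alpha(s)=cs^2$ is scalable for $d=2$. For $d\ge3$ it violates both (S1) and (S2), even with simple mechanical leaves.*

*Proof.* Sufficiency, and the upper bounds in the first two cases, follow from Theorems III.3 and III.4 and Hölder's inequality. If $p>p_d$, Proposition V.2 contradicts (S2).

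If $P<P_d$, then $\gamma<0$, so for large $a$ condition (19) holds for every $n$. Proposition V.1 then gives speeds of at least $a\sqrt N/C$, which contradicts (S1). The matching upper bound holds because $V_{\rm r}$ is nonincreasing and $V_{\rm r}(0)\le Ca^2N$.

If $P_d\le P<3$ and $a$ is large, take the largest multiple $n$ of $d$ that satisfies (19). For $P=P_d$ this gives $n\ge\kappa a^{2/d}-d$, and the lower bound in the second case follows. For $P>P_d$ it gives $2^{\gamma n}\ge a^{3-P}/C$. The final speed is then at least

$$a^{1+(3-P)/(2\gamma)}/C=a^{2/(2-(3-P)d)}/C.$$

For $P=3$ the lower bound is the initial speed $a$.

The last assertion follows from $p_2=P_2=2$, from $p_d<2<P_d$ for $d\ge3$, and from the linear cases of Propositions V.1 and V.2. ∎

## VI. Conclusions

For a fixed number of subtasks, the shape of the decay rate in a CLF constraint plays no role in the stability of RMPflow. For large teams it decides whether the guarantee holds robot by robot. Under the assumptions of Section III-A, a power-law decay rate is scalable exactly when its low-speed exponent is at most $d/(d-1)$ and its high-speed exponent is at least $3-2/d$. Linear damping meets both conditions in the plane and neither in three dimensions, where the rate (17) restores the guarantee.

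The results require bounded inertias and potential gradients, so they do not establish collision avoidance by singular barriers. Settling is proved only for fixed layouts. At the critical exponent, a factor $\log a$ remains between the exponents of the upper and lower speed bounds.
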